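# TWO-TERM ASYMPTOTICS OF PARETO FRONTS FOR CONTROLLABLE NONSMOOTH DYNAMIC VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The subject of this paper is the Pareto front of a nonconvex control problem over a long time span. Inequalities between vectors are componentwise, $|\cdot|$ is the $\ell^1$ norm, and $\mathbf 1=(1,\dots,1)$. For subsets of $R^k$ we write $Z_\delta\to Z$ as $\delta\to0$ when

- (i) $\operatorname{dist}(d,Z_\delta)\to0$ for every $d\in Z$,
- (ii) $d\in Z$ whenever $\delta_n\to0$, $d_n\in Z_{\delta_n}$ and $d_n\to d$.

Shao [13] obtained necessary conditions for weak efficiency in nonsmooth control problems, and conditions that are also sufficient for linear systems with convex data under a Slater condition. In the convex case weighted sums of the objectives find the whole front. In general they find only its convex part (see [11]).

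For controllable time-invariant systems, the set of mean costs has a convex limit as the horizon grows ([9], [10]). This first term erases the nonconvexity. It also cannot distinguish an efficient process from one that loses a fixed amount in every objective. For one discounted objective and a coercive convex Hamiltonian, the second term is given by the theorem of Davini, Fathi, Iturriaga and Zavidovique [7]; see [4] for control systems. Applied to weighted sums, such theorems concern only the convex hull of the front.

We determine the second term of the front itself. The system is time-invariant and small-time controllable on a compact set, and the costs are bounded Borel functions. No convexity, smoothness or turnpike hypothesis is made.

- As the discount rate $\delta$ vanishes, the second term exists at every point $y$ of the limit front and has an explicit description (Theorem 1).
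- Where the limit front has a unique supporting weight, this term is the value of a minimum latency problem through at most $k$ optimal regimes, $k$ being the number of objectives. This yields a necessary and sufficient condition for processes of cost $y/\delta+O(1)$ to be weakly efficient up to $o(1)$ (Theorem 2).
- At the same points we find the exact limit of the duality gap of the weighted-sum method (Theorem 3).
- On finite horizons the second term need not converge. At almost every $y$, its lower limit is the length of a shortest path through such regimes (Theorem 4).

The problem is

$$(P_\delta):\quad\begin{aligned}&\text{minimize: }\ \mathcal F^\delta(x,u):=\int_0^\infty e^{-\delta t}F(x(t),u(t))\,dt\in R^k\\&\text{subject to: }\ \dot x(t)=\Phi(x(t),u(t)),\quad u(t)\in U\quad\text{a.e.},\\&\qquad\qquad\quad x(t)\in X,\quad x(0)\in D .\end{aligned}$$

A *process* is a pair $z=(x,u)$ on an interval, with $x$ locally absolutely continuous and $u$ measurable, which satisfies these constraints except possibly $x(0)\in D$. Duration zero is allowed. A process on $[0,\infty)$ starting in $D$ is *admissible*. We put

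$$Y_\delta:=\{\mathcal F^\delta(z): z\text{ admissible}\}+R^k_+ .$$

The following assumptions are in force throughout.

(A1): $X$ is a compact subset of a Euclidean space with more than one point, and $D\subset X$ is nonempty and closed. $U$ is a Borel subset of a Euclidean space, $\Phi$ and $F$ are Borel, and $F$ is bounded.

(A2): Every point of $X$ can be steered to every other. For each $\epsilon>0$ there is $\eta>0$ such that $\xi$ can be steered to $\xi'$ in time at most $\epsilon$ whenever $|\xi-\xi'|\le\eta$.

For example, (A2) holds for $\dot x=u$, $|u|\le1$, on a convex body. It also holds for driftless bracket generating systems on a compact connected manifold when $0\in\operatorname{int}U$. By compactness, there is $\tau$ such that any two points can be joined in time at most $\tau$.

**Definition 1:** The *inefficiency* of an admissible process $z_*$ is

$$\iota_\delta(z_*):=\sup_{z\text{ admissible}}\ \min_i\big(\mathcal F_i^\delta(z_*)-\mathcal F_i^\delta(z)\big)\ge0 .$$

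As in [13, Lemma 1], it vanishes exactly when $z_*$ is weakly efficient.

**Definition 2:** A *loop* is a process of finite duration $P>0$ with $x(0)=x(P)$. Let $K$ be the closure of the set of mean costs $P^{-1}\int_0^PF\,dt$ of loops, and let $K^+:=K+R^k_+$. The *limit front* is the boundary $\partial K^+$. A point $y\in\partial K^+$ is *regular, with weight $\lambda$*, if $\lambda$ is the only vector satisfying $\lambda\ge0$, $\lambda\cdot\mathbf 1=1$ and $\lambda\cdot(w-y)\ge0$ for all $w\in K$.

The set $K$ is compact. It is convex, because two loops can each be repeated many times and then joined into one. Define $\chi:R^k\to R$ by $\zeta-\chi(\zeta)\mathbf 1\in\partial K^+$. This function is concave and Lipschitz. It is differentiable at $y\in\partial K^+$ exactly when $y$ is regular, and then its gradient is $\lambda$. Thus $\partial K^+$ is a Lipschitz graph over $\mathbf 1^\perp$, and almost all of its points, for $(k-1)$-dimensional measure, are regular.

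We shall use two elementary facts.

(B) The mean of an integrable random vector lies in the convex hull of its values, and in the convex hull of the support of its law.

(I) Let $|G|\le M$. Insert at some instant an interval of length at most $L$ on which again $|G|\le M$, postponing all that follows. Then $\int e^{-\delta t}G\,dt$ changes by at most $2ML$. Indeed, the new interval contributes at most $ML$, and the postponement at most $\delta L\cdot M/\delta$.

The next two lemmas give the first term of the front. Cutting a curve into boundedly many pieces to obtain a bounded error is an idea of Burago [3], also used in [15].

**Lemma 1:** *Let $(g_\sigma)$ be a family of integrable functions from an interval $I$ to $R^q$, and let $v$ lie in the convex hull of their integrals. Then $I$ can be split into at most $n(q):=2q(q+1)+1$ intervals $I_\nu$, with indices $\sigma_\nu$, such that $\sum_\nu\int_{I_\nu}g_{\sigma_\nu}dt=v$.*

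Proof. We use the theorem of Stromquist and Woodall [14]: given $n$ nonatomic probability measures on an interval and $\alpha\in[0,1]$, some union of at most $n$ subintervals has measure $\alpha$ for each of them.

Let $g,g':I\to R^q$ be integrable, and put $g_0=|g-g'|+e^{-|t|}$. Apply the theorem to the normalized measures with densities $g_0$ and $g_0+g_i-g_i'$, $i=1,\dots,q$. We obtain a union $B$ of at most $q+1$ intervals with $\int_B(g-g')=\alpha\int_I(g-g')$. The function equal to $g$ on $B$ and to $g'$ elsewhere has integral $\alpha\int g+(1-\alpha)\int g'$.

By Carathéodory's theorem, $q$ such mergers produce $v$. Each adds at most $2(q+1)$ cut points. $\square$

**Lemma 2:** *There is $C_0$ such that the following holds for all $\delta>0$. Every process on $[0,\infty)$ satisfies $\operatorname{dist}(\mathcal F^\delta,K/\delta)\le C_0$. Conversely, for any $w\in K$ and $\xi\in X$, some process starting at $\xi$ satisfies $|\mathcal F^\delta-w/\delta|\le C_0$.*

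Proof. Let $M=\sup|F|$. Closing a process into a loop gives $\operatorname{dist}(\int_0^tF,tK)\le2\tau M$. Moreover, $\delta\mathcal F^\delta$ is the mean of $t^{-1}\int_0^tF$ for the density $\delta^2te^{-\delta t}$. Jensen's inequality gives $\operatorname{dist}(\delta\mathcal F^\delta,K)\le2\tau M\delta$.

For the converse, take a loop whose mean cost $w'$ satisfies $|w'-w|\le\delta$, and extend it periodically. The average of $\mathcal F^\delta$ over its time shifts is $w'/\delta$. By (B) and Lemma 1, a concatenation of at most $n(k)$ pieces of these shifts has discounted cost exactly $w'/\delta$. Before each piece insert a connection of duration at most $\tau$, the first one starting at $\xi$. By (I), the resulting process has $|\mathcal F^\delta-w/\delta|\le1+2n(k)\tau M$. $\square$

**2. Asymptotic optimality conditions.** Fix $y\in\partial K^+$. Let $Q$ be the closure of the cone generated by $K^+-y$, and let

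$$N:=\{\lambda:\lambda\cdot q\ge0\text{ for all }q\in Q\}\subset R^k_+ .$$

Choose in $N$ a basis of the span of $N$, and let $\Lambda$ be the $p\times k$ matrix with these rows. Then $\ker\Lambda\subset Q$. Hence $Q=\Lambda^{-1}(\Lambda Q)$, and $\Lambda Q$ is a closed convex cone in $R^p_+$. At a regular point we take $p=1$ and $\Lambda=\lambda$.

The *action* of a process up to time $t$ is

$$A(t):=\Lambda\int_0^t(F-y)\,ds\in R^p .$$

The action of a loop lies in $\Lambda Q$. Closing an arbitrary process into a loop, we get a constant $C_1$ with

$$\operatorname{dist}(A(t),\Lambda Q)\le C_1. \tag{1}$$

Integration by parts gives

$$\Lambda(\mathcal F^\delta-y/\delta)=\int_0^\infty\delta e^{-\delta t}A(t)\,dt\ \ge\ -C_1\mathbf 1 . \tag{2}$$

Let $\Gamma(\xi,\xi')$ be the closure of the set of actions of processes from $\xi$ to $\xi'$. Let $\varphi(\xi,\xi')\in R^p$ be its componentwise infimum, whose components are Mañé potentials [12]. The function $\varphi$ is bounded, vanishes on the diagonal and obeys the triangle inequality. By (A2) it is continuous. Also by (A2), if the endpoints of a sequence of processes tend to $\xi,\xi'$ and their actions converge, the limit belongs to $\Gamma(\xi,\xi')$. Finally, along any process,

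$$E(t):=A(t)-\varphi(x(0),x(t))\quad\text{is nondecreasing, and } E(0)=0. \tag{3}$$

**Definition 3:** A *phase* is a triple $(a,w,b)\in X\times R^k\times R^p$ for which there are loops of durations $P_n\to\infty$ with

$$x_n(0)\to a,\qquad A_n(P_n)\to0,\qquad\frac1{P_n}\int_0^{P_n}F\,dt\to w,\qquad\frac1{P_n}\int_0^{P_n}A_n\,dt\to b .$$

For a phase, $w\in K$ and $\Lambda(w-y)=0$. Phases are the long-run optimal regimes of the weighted sums supporting $y$. They need not be steady or periodic.

**Definition 4:** An *itinerary* consists of a point $a_0\in D$ and, for $j=1,\dots,r$, phases $(a_j,w_j,b_j)$, weights $\alpha_j>0$ with sum $1$, and legs $e_j\in\Gamma(a_{j-1},a_j)$. With $c_j:=e_1+\dots+e_j$, its *rate* and *value* are

$$\bar w:=\sum_j\alpha_jw_j,\qquad m:=\sum_j\alpha_j(c_j+b_j).$$

It is *feasible* if $\bar w\le y$.

**Lemma 3:** *For any $B,\epsilon>0$ there is $L$ with the following property. Every process whose action has norm at most $B$ can be replaced by a process with the same endpoints, of duration at most $L$, whose action differs by at most $\epsilon$.*

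Proof. The triples (initial state, final state, action) of these processes form a bounded set. Choose a fine finite net in this set, and one process for each element of the net. Then correct the endpoints by (A2). $\square$

The next lemma realizes an itinerary with a bounded error in the total cost and an arbitrarily small error in the action.

**Lemma 4:** *For any itinerary there is $C$, and for any $\epsilon\in(0,1)$ there is then $L$, such that the following holds for all large $H$ and every probability density $\omega$ on $[0,H]$. There is a process from $a_0$ to $a_r$, with total action within $C\epsilon$ of $c_r$, which contains at most $C$ time intervals, called bridges, each of length at most $L$. Deleting the bridges leaves total time $H$, and turns $F$ and $A$ along the process into functions $\tilde F,\tilde A$ on $[0,H]$ with*

$$\Big|\int_0^H\omega\tilde F\,dt-\bar w\Big|\le\frac1H,\qquad\Big|\int_0^H\omega\tilde A\,dt-m\Big|\le C\epsilon,\qquad|\tilde A|\le C. \tag{4}$$

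Proof. For each phase choose a loop $\gamma_j$ of duration $P_j\ge H$ for which all four errors in Definition 3 are at most $1/H$. Let $A_j$ be its action. To the point of $\gamma_j$ at time $t\in[0,P_j]$ assign the *level* $c_j+A_j(t)$. By (3), $|A_j(t)|\le|A_j(P_j)|+\sup|\varphi|$, so the levels are bounded independently of $H\ge1$.

Split $[0,H]$ into consecutive intervals $I_1,\dots,I_r$ of $\omega$-masses $\alpha_1,\dots,\alpha_r$. Let $G_j$ be the $P_j$-periodic extension of the function $(F,\text{level})$ along $\gamma_j$. The average over $\sigma\in[0,P_j)$ of $\int_{I_j}\omega(t)G_j(t+\sigma)\,dt$ is $\alpha_j$ times the mean of $G_j$. By (B) and Lemma 1, this vector is realized exactly by splitting $I_j$ into at most $n(k+p)$ intervals, each with its own shift.

Cut each interval once more if its shifted copy passes the end of the loop. We obtain at most $2r\,n(k+p)$ arcs of the loops, of total duration $H$. Along them, the $\omega$-means of $F$ and of the level are within $1/H$ of $\bar w$ and $m$. On each arc the increment of the level equals that of the action.

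Put $a_0$, with level $0$, before the first arc, and $a_r$, with level $c_r$, after the last. Join the end of an arc of $\gamma_j$ to the start of the next arc as follows.

1. Follow $\gamma_j$ to its end, and move to $a_j$ by (A2).
2. If the next arc belongs to $\gamma_{j+1}$, move to $a_{j+1}$ with action within $\epsilon/2$ of $e_{j+1}$.
3. Move by (A2) to the initial point of the loop containing the next arc, and follow that loop up to the arc.

The first and last junctions are treated in the same way. For large $H$, the action of each connection differs from the jump of the level by at most $\epsilon$. In particular it is bounded. By Lemma 3 we replace each connection by a bridge of duration at most $L$, with a further error $\epsilon$.

On the arcs and at the final point, the action of the resulting process differs from the level by at most $2\epsilon$ times the number of bridges. All the assertions follow. $\square$

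**Theorem 1.** *Assume (A1) and (A2). For every $y\in\partial K^+$, as $\delta\to0$,*

$$Y_\delta-\frac y\delta\ \to\ Z(y):=\{d\in R^k:\ \Lambda d\in m+\Lambda Q\text{ for the value }m\text{ of a feasible itinerary}\}.$$

*The set $Z(y)$ is nonempty and closed, and itineraries with at most $k+1$ phases suffice.*

Proof. [Every point of $Z(y)$ is approached] Take an itinerary and $\epsilon\in(0,1)$. Apply Lemma 4 with

$$H=\delta^{-1}\log(1/\epsilon),\qquad\omega(t)=\delta e^{-\delta t}/(1-\epsilon).$$

The process obtained has duration $T\in[H,H+CL]$, so $e^{-\delta T}\to\epsilon$ as $\delta\to0$. Put $h_\delta=\int_0^Te^{-\delta t}(F-y)\,dt$. We claim that

$$h_\delta-(1-\epsilon)\frac{\bar w-y}\delta\ \text{ is bounded as }\delta\to0,\qquad\limsup_{\delta\to0}|\Lambda h_\delta-m|\le C'\epsilon. \tag{5}$$

Here and below $C'$ denotes constants independent of $\epsilon$ and $\delta$. The bound in the first assertion may depend on $\epsilon$.

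The first assertion follows from (4) and (I), since $\delta H$ is constant. For the second, note that $A$ is bounded on $[0,T]$ independently of $\delta$. Hence (I), applied to $\delta A$, gives

$$\Lambda h_\delta=e^{-\delta T}A(T)+\int_0^T\delta e^{-\delta t}A\,dt=\epsilon A(T)+(1-\epsilon)\int_0^H\omega\tilde A\,dt+o(1).$$

Now use (4) and $|A(T)|\le|c_r|+C$.

Suppose that the itinerary is feasible and $\Lambda d\in m+\Lambda Q$. Put $s_\delta=(1-\epsilon)(y-\bar w)/\delta$. Then $s_\delta\ge0$, $\Lambda s_\delta=0$, and $h_\delta+s_\delta$ is bounded. Since $\Lambda$ is onto and $Q=\Lambda^{-1}(\Lambda Q)$, for small $\delta$ there are bounded vectors $q_\delta\in Q$ with

$$|d-h_\delta-s_\delta-q_\delta|\le C'\epsilon .$$

We supply $q_\delta$ after time $T$, where errors are discounted by the factor $\epsilon$. A similar use of continuation values is familiar from repeated games [8].

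Since $K^+$ is convex, $t^{-1}\operatorname{dist}(y+tq,K^+)\to0$ as $t\downarrow0$ for every $q\in Q$. These functions are $1$-Lipschitz in $q$, so the convergence is uniform on bounded subsets of $Q$. Hence there are $w_\delta\in K$ and $s_\delta'\ge0$ with

$$e^{-\delta T}\,\frac{w_\delta+s'_\delta-y}\delta=q_\delta+o(1).$$

Continue after time $T$ with the process that Lemma 2 provides for $w_\delta$. The resulting admissible process $z$ satisfies

$$\Big|\mathcal F^\delta(z)+s_\delta+e^{-\delta T}\frac{s_\delta'}\delta-\frac y\delta-(h_\delta+s_\delta+q_\delta)\Big|\le\epsilon C_0+o(1).$$

Thus $\limsup\operatorname{dist}(d,Y_\delta-y/\delta)\le C'\epsilon$, and $\epsilon$ is arbitrary.

[Every limit lies in $Z(y)$] Let $\delta_n\to0$, and suppose that

$$d_n=\mathcal F^{\delta_n}(z_n)+s_n-y/\delta_n\to d,$$

with $z_n$ admissible and $s_n\ge0$. Put $\omega_n(t)=\delta_ne^{-\delta_nt}$. By (2),

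$$\Lambda d_n=\int_0^\infty\omega_nA_n\,dt+\Lambda s_n. \tag{6}$$

Since $\Lambda s_n\ge0$, $E_n\ge0$ and $A_n-E_n$ is uniformly bounded, the integrals $\int\omega_n|E_n|$ and $\int\omega_n|A_n|$ are bounded.

*Step 1. Decomposition into almost closed pieces.* Split $[0,\infty)$ into blocks of length $\ell_n=\delta_n^{-1/2}$. On each block, $\omega_n$ varies by the factor $e^{\delta_n\ell_n}\to1$. Cover $X$ by at most $\ell_n^{1/3}$ closed cells, whose largest diameter tends to $0$.

Each block splits into at most $\ell_n^{1/3}$ intervals, called pieces, whose two end states lie in a common cell. To see this, choose at the current time a cell visited at later times arbitrarily close to it. End the piece at the last visit to that cell within the block, and repeat. No cell is used twice.

For a piece $I$, let $\pi(I)=\int_I\omega_n$, and let $\Delta_I$ be the increment of $E_n$ on $I$. Pieces shorter than $\ell_n^{1/3}$ have total weight at most $e^{\delta_n\ell_n}\ell_n^{-1/3}\to0$. By (3),

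$$\sum_I\pi(I)|\Delta_I|\le\ell_ne^{\delta_n\ell_n}\int_0^\infty\omega_n\,d|E_n|=\delta_n\ell_ne^{\delta_n\ell_n}\int_0^\infty\omega_n|E_n|\,dt\to0. \tag{7}$$

So there are $\eta_n\to0$ such that the *good* pieces, those of length at least $\ell_n^{1/3}$ with $|\Delta_I|\le\eta_n$, have total weight tending to $1$.

On good pieces the oscillation of $A_n$ is uniformly bounded. The increment of $A_n$ over them tends to $0$ uniformly, because $\varphi$ is uniformly continuous.

*Step 2. Passage to the limit.* Let $w_I$ and $m_I$ be the $\omega_n$-weighted means of $F$ and $A_n$ on $I$. Let $\nu_n$ be the probability measure that places mass $\pi(I)$ at $(w_I,m_I)$ for each $I$. The first moments of $\nu_n$ are bounded. Along a subsequence, $\nu_n$ converges weakly to a probability measure $\nu$ with a finite mean $(\bar w,\bar m)$.

The vectors $w_I$ are uniformly bounded, and $\int\omega_nF\,dt=y+\delta_nd_n-\delta_ns_n$. Hence $\bar w\le y$. We also have

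$$\Lambda d-\bar m\in\Lambda Q. \tag{8}$$

Indeed, take $R$ with $\nu(|m|=R)=0$. By (1) and convexity, every $m_I$ is within $C_1$ of the cone $\Lambda Q$. Also $\Lambda s_n\in\Lambda Q$. Therefore $\int_{|m|>R}m\,d\nu_n+\Lambda s_n$ is within $C_1\nu_n(|m|>R)=O(1/R)$ of $\Lambda Q$, uniformly in $n$. By (6), the distance from $\Lambda d-\int_{|m|\le R}m\,d\nu$ to $\Lambda Q$ is $O(1/R)$. Letting $R\to\infty$ gives (8).

*Step 3. Points of the support come from phases.* Let $(w,m)\in\operatorname{supp}\nu$. Each of its neighborhoods has $\nu_n$-mass bounded away from zero for large $n$. So $(w,m)=\lim(w_{I_n},m_{I_n})$ for some good pieces $I_n$ of $z_n$. Let $t_n$ be the initial time of $I_n$. Along a further subsequence, $x_n(t_n)\to a$ and $A_n(t_n)\to c$.

By (A2), these pieces can be closed into loops by connections whose durations tend to $0$. The durations of the loops tend to infinity, and their actions tend to $0$. The weighted and ordinary means of the bounded functions $F$ and $A_n-A_n(t_n)$ on $I_n$ differ by $o(1)$. Hence $(a,w,m-c)$ is a phase. In particular, $\operatorname{supp}\nu$ lies in the $k$-dimensional affine space $(y+\ker\Lambda)\times R^p$.

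*Step 4. The itinerary.* By (B) and Carathéodory's theorem,

$$(\bar w,\bar m)=\sum_{j=1}^r\alpha_j(w_j,m_j)$$

for $r\le k+1$ distinct points of $\operatorname{supp}\nu$ and positive weights with sum $1$. Apply Step 3 to each point, obtaining pieces $I^j_n$ and limits $a_j,c_j$. After passing to a subsequence and renumbering, the pieces occur in the order $1,\dots,r$, and $x_n(0)\to a_0\in D$.

Put $c_0=0$. The parts of $z_n$ between time $0$ and the successive initial times show that $c_j-c_{j-1}\in\Gamma(a_{j-1},a_j)$. We have thus obtained a feasible itinerary of value $\bar m$, and (8) gives $d\in Z(y)$.

Finally, a limit of sets is closed. It is nonempty here because $\operatorname{dist}(0,Y_\delta-y/\delta)\le C_0$ by Lemma 2. $\square$

Next let $y$ be regular, so that $\varphi$ and the $b_j$ are scalars. Define

$$J(y):=\inf\sum_{j=1}^r\alpha_j\big(\varphi(a_0,a_1)+\dots+\varphi(a_{j-1},a_j)+b_j\big). \tag{9}$$

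The infimum is over $a_0\in D$ and finite ordered lists of phases and weights with $\sum\alpha_jw_j\le y$. Each phase is charged for the whole distance travelled before it is reached. Thus (9) is a weighted minimum latency problem (compare [2]) in which the stops and their weights must also be chosen.

**Theorem 2.** *Assume (A1) and (A2), and let $y$ be regular with weight $\lambda$. Then the infimum (9) is attained with $r\le k$, and $Z(y)=\{d:\lambda\cdot d\ge J(y)\}$. The following hold as $\delta\to0$, with $z$ ranging over admissible processes.*

*(a) The minimax value $v_\delta(y):=\inf_z\max_i(\mathcal F_i^\delta(z)-y_i/\delta)$ tends to $J(y)$.*

*(b) If $z_\delta$ are admissible and $\mathcal F^\delta(z_\delta)-y/\delta$ is bounded, then*

$$\iota_\delta(z_\delta)=\lambda\cdot\big(\mathcal F^\delta(z_\delta)-y/\delta\big)-J(y)+o(1).$$

*In particular, $\iota_\delta(z_\delta)\to0$ if and only if $\lambda\cdot(\mathcal F^\delta(z_\delta)-y/\delta)\to J(y)$.*

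*(c) If $\lambda_1>0$, then*

$$\inf\{\mathcal F_1^\delta(z):\ \mathcal F^\delta_i(z)\le y_i/\delta\text{ for }i\ge2\}=\frac{y_1}\delta+\frac{J(y)}{\lambda_1}+o(1).$$

Proof. Here $\Lambda Q=R_+$, and $\varphi(\xi,\xi')$ is the least element of $\Gamma(\xi,\xi')$. By Theorem 1 and (2), $J(y)$ is finite. Since $Z(y)$ is closed, it is the stated half-space and the infimum is attained.

Fix the phases and the order of an optimal itinerary. Minimize the sum in (9) over $\alpha\ge0$ subject to $\sum\alpha_j=1$ and $\sum\alpha_jw_j=\bar w$. Since $\lambda\cdot w_j=\lambda\cdot y$, at most $k$ of these equations are independent. So some minimizer has at most $k$ positive weights. By the triangle inequality, deleting the other phases does not increase the sum.

For $d\in R^k$ put

$$\psi_\delta(d)=\inf\{t:d+t\mathbf 1\in Y_\delta-y/\delta\}.$$

By (2), this is bounded below uniformly in $\delta$. Since $Y_\delta+R^k_+=Y_\delta$, Theorem 1 gives $\psi_\delta(d)\to J(y)-\lambda\cdot d$. The functions $\psi_\delta$ are $1$-Lipschitz, so the convergence is uniform on bounded sets. Now $v_\delta(y)=\psi_\delta(0)$ and $\iota_\delta(z_\delta)=-\psi_\delta(\mathcal F^\delta(z_\delta)-y/\delta)$. This proves (a) and (b).

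The infimum in (c), less $y_1/\delta$, equals $\inf\{t:(t,0,\dots,0)\in Y_\delta-y/\delta\}$. It is bounded below by (2), and its cluster values are at least $J(y)/\lambda_1$ by Theorem 1. If $t>J(y)/\lambda_1$, then $(t,0,\dots,0)-\eta\mathbf 1\in Z(y)$ for some $\eta>0$. Hence $(t,0,\dots,0)\in Y_\delta-y/\delta$ for all small $\delta$. This proves (c). $\square$

The best lower bound for $v_\delta(y)$ that weighted sums provide is

$$v^*_\delta(y):=\max_{\mu\ge0,\ \mu\cdot\mathbf 1=1}\ \inf_z\ \mu\cdot\big(\mathcal F^\delta(z)-y/\delta\big).$$

Put $\varphi(D,a)=\min_{\xi\in D}\varphi(\xi,a)$ and

$$J_*(y):=\inf\sum_j\alpha_j\big(\varphi(D,a_j)+b_j\big),$$

with the same phases and weights as in (9). In this formula each phase is reached directly from $D$.

**Theorem 3.** *Assume (A1) and (A2), and let $y$ be regular. Then $v_\delta^*(y)\to J_*(y)$, so the duality gap $v_\delta(y)-v^*_\delta(y)$ tends to $J(y)-J_*(y)$. This limit is zero in each of the following cases.*

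- *(i) $y$ is an extreme point of $K^+$.*
- *(ii) $\varphi(a,a')+\varphi(a',a)=0$ for any two phases $(a,w,b)$ and $(a',w',b')$.*

Proof. By the minimax theorem,

$$v_\delta^*(y)=\inf\{t:t\mathbf 1\in\operatorname{co}Y_\delta-y/\delta\}.$$

By (2), $-C_1\le v^*_\delta(y)\le v_\delta(y)$.

[Lower bound] Let $v^*_{\delta_n}(y)\to t$. Then $t\mathbf 1$ is a limit of vectors

$$\sum_i\beta_{ni}\mathcal F^{\delta_n}(z_{ni})+s_n-y/\delta_n,$$

where the sums are finite convex combinations and $s_n\ge0$. Repeat Steps 1–3 of the proof of Theorem 1, giving a piece $I$ of $z_{ni}$ the weight $\beta_{ni}\pi(I)$. Relations (6) and (7) hold after averaging over $i$, so these steps are unchanged.

We obtain $\bar w\le y$ and $t\ge\bar m$. Every $(w,m)\in\operatorname{supp}\nu$ yields a phase $(a,w,b)$ with $m=c+b$ and $c\ge\varphi(D,a)$. By (B), $t\ge J_*(y)$.

[Upper bound] Take phases and weights with $\bar w=\sum\alpha_jw_j\le y$. Each phase alone forms an itinerary of value $m_j=\varphi(D,a_j)+b_j$. Estimate (5) did not use feasibility, so it provides a vector $h^j_\delta$ for each of these itineraries.

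Continue each of the corresponding processes by Lemma 2, using a point $w\in K$ with $w\le y$. This shows that $h_\delta^j$ is within $\epsilon C_0$ of $Y_\delta-y/\delta$. Average over $j$ and add $(1-\epsilon)(y-\bar w)/\delta$. We get bounded vectors $d_\delta\in\operatorname{co}Y_\delta-y/\delta$ with

$$\limsup_{\delta\to0}\lambda\cdot d_\delta\le\sum_j\alpha_jm_j+C'\epsilon .$$

For $\theta\in(0,1)$ put

$$d'_\delta=J(y)\mathbf 1-\frac{1-\theta}\theta\big(d_\delta-(\lambda\cdot d_\delta)\mathbf 1\big).$$

These vectors stay in a compact subset of $Z(y)$, so $\operatorname{dist}(d'_\delta,Y_\delta-y/\delta)\to0$. Moreover,

$$(1-\theta)d_\delta+\theta d_\delta'=\big((1-\theta)\lambda\cdot d_\delta+\theta J(y)\big)\mathbf 1 .$$

Letting $\delta$, then $\theta$, then $\epsilon$ tend to $0$, we obtain $\limsup v_\delta^*(y)\le\sum\alpha_jm_j$. Hence $v^*_\delta(y)\to J_*(y)$.

[Vanishing gap] It remains to show $J(y)\le J_*(y)$ in the two cases. In case (i), write $y=\sum\alpha_j(w_j+y-\bar w)$. Extremality gives $w_j=\bar w\le y$ for every $j$. Each phase alone is then feasible, and $J(y)\le\min_jm_j$.

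In case (ii), choose $a_0\in D$ with $\varphi(a_0,a_1)=\varphi(D,a_1)$. Then

$$\sum_{i=1}^j\varphi(a_{i-1},a_i)=\varphi(D,a_1)-\sum_{i=2}^j\varphi(a_i,a_{i-1})\le\varphi(D,a_1)-\varphi(a_j,a_1)\le\varphi(D,a_j).$$

Hence $J(y)\le\sum\alpha_jm_j$. $\square$

We now turn to the undiscounted problem on $[0,T]$. Put

$$V_T(y):=\inf\max_i\Big(\int_0^TF_i\,dt-Ty_i\Big),$$

the infimum being over processes of duration $T$ starting in $D$. For regular $y$ define

$$S(y):=\inf\big(\varphi(a_0,a_1)+\dots+\varphi(a_{r-1},a_r)+\varphi(a_r,a_{r+1})\big),$$

where $a_{r+1}\in X$ is free and the other variables are as in (9). This is a travelling salesman path problem. When all phases are steady states, it is analogous to the minimal interface problems for phase transitions with a mass constraint ([5], [1]).

**Theorem 4.** *Assume (A1) and (A2). Then $\liminf_{T\to\infty}V_T(y)\ge S(y)$ for every regular $y$, and equality holds for almost every $y\in\partial K^+$.*

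Proof. [Inequality] By (1), $V_T(y)\ge-C_1$. Suppose that $T_n\to\infty$ and $V_{T_n}(y)\to t<\infty$. Choose processes from $D$ with

$$\int_0^{T_n}F\,ds\le T_ny+(t+o(1))\mathbf 1 .$$

Then $A_n(T_n)\le t+o(1)$, so $E_n$ and $A_n$ are uniformly bounded by (3).

Repeat Steps 1–4 of the proof of Theorem 1 on $[0,T_n]$, with $\omega_n=1/T_n$ and equal blocks of length $\ell_n\sim\sqrt{T_n}$. The sum in (7) is now at most $\ell_nE_n(T_n)/T_n\to0$, and (8) is not needed. We obtain phases and weights with $\bar w\le y$ such that the processes approach $a_0,a_1,\dots,a_r$ in this order. We may also assume that $x_n(T_n)\to a_{r+1}$. By continuity of $\varphi$,

$$t\ge\sum_{j=0}^r\varphi(a_j,a_{j+1})\ge S(y).$$

[Equality almost everywhere] The following density argument is in the spirit of Cassels [6]. For rational $\sigma$, rational $\eta>0$ and a positive integer $n$, let

$$B=\{y\text{ regular}:\ S(y)<\sigma,\ \ V_T(y)\ge\sigma+2\eta\text{ for all }T\ge n\}.$$

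It suffices to show that each such set is null.

Let $y\in B$ have weight $\lambda$. Choose a feasible itinerary, and a finite process starting at $a_r$ with action $e$, such that $c_r+e<\sigma$. Apply Lemma 4 with $\omega=1/H$ and a small fixed $\epsilon$, and append that process. For arbitrarily large $T$ we obtain processes from $D$ of duration $T$ for which $\zeta:=\int_0^TF\,dt+T(y-\bar w)$ satisfies

$$\zeta\ge\int_0^TF\,dt,\qquad|\zeta-Ty|\le R,\qquad\lambda\cdot(\zeta-Ty)\le\sigma,$$

with $R$ independent of $T$.

Put $y_T=\zeta/T-\chi(\zeta/T)\mathbf 1\in\partial K^+$. Then $|y_T-y|=O(1/T)$. Since $\chi$ is differentiable at $y$, we have $T\chi(\zeta/T)\le\sigma+o(1)$. Therefore every $y'\in\partial K^+$ with $|y'-y_T|<\eta/T$ satisfies

$$V_T(y')\le\max_i(\zeta_i-Ty_i')\le\sigma+\eta+o(1).$$

For large $T$ in our sequence, this open ball misses $B$, and hence its closure $\bar B$. The ball has radius $\eta/T$, and its center is within $O(1/T)$ of $y$. So no point of $B$ is a density point of $\bar B$ in the Lipschitz graph $\partial K^+$. By Lebesgue's density theorem, $B$ is null. When $k=1$ we have $y_T=y$, and $B$ is empty. $\square$

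**Remark 1.** The three terms $J$, $J_*$ and $S$ can all differ. Let $X=U=[-1,1]$, $\dot x=u$, $D=\{0\}$ and

$$F=(1-|x|+x,\ 1-|x|-x).$$

Then $K^+=\{y:y_1+y_2\ge0,\ y\ge-\mathbf 1\}$. For $|\kappa|<1$, the point $y=(\kappa,-\kappa)$ is regular with $\lambda=(\frac12,\frac12)$, and the action is $\int(1-|x|)\,dt$.

A long loop of small action stays near $1$ or near $-1$. So the phases are $a=\pm1$, $w=(\pm1,\mp1)$, $b=0$, and feasibility forces their total weights to be $(1\pm\kappa)/2$. Since $\varphi(0,\pm1)=\frac12$ and $\varphi(\pm1,\mp1)=1$,

$$J_*(y)=\tfrac12,\qquad J(y)=1-\tfrac12|\kappa|,\qquad S(y)=\tfrac32 .$$

Thus the discounted front stays nonconvex at the second order, and its limiting duality gap is $(1-|\kappa|)/2$.

**Remark 2.** The lower limit in Theorem 4 cannot be replaced by a limit. Let $X$ be the circle with angle $\theta$, and take $\dot\theta=u\in[-1,1]$, $\theta(0)=0$, $k=1$ and $F=-u(1+\cos\theta)$. Then $y=-1$ and $V_T(y)=-\sin T$. By Theorem 1, such oscillation cannot occur in the discounted problem under (A1) and (A2), even at corners of the limit front. That convergence is for each fixed $y$; uniformity in $y$ is not asserted.

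**Remark 3.** By (3), the component $b$ of a phase is the limit of the means of $\varphi(a,x_n(t))$ along its loops. For $k=1$, Theorem 2 gives $J=\min(\varphi(D,a)+b)$ over single phases. This is the counterpart, in terms of loops, of the selection formula in [7]. The tours through several phases arise only with several objectives.

## REFERENCES

[1] S. Baldo, *Minimal interface criterion for phase transitions in mixtures of Cahn–Hilliard fluids*. Ann. Inst. H. Poincaré Anal. Non Linéaire 7, 67–90, (1990).

[2] A. Blum, P. Chalasani, D. Coppersmith, B. Pulleyblank, P. Raghavan and M. Sudan, *The minimum latency problem*. Proc. 26th ACM Symposium on Theory of Computing, 163–171, (1994).

[3] D. Burago, *Periodic metrics*. Adv. Soviet Math. 9, 205–210, (1992).

[4] P. Cannarsa, S. Gaubert, C. Mendico and M. Quincampoix, *Analysis of the vanishing discount limit for optimal control problems in continuous and discrete time*. Math. Control Relat. Fields 14, (2024).

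[5] J. Carr, M. E. Gurtin and M. Slemrod, *Structured phase transitions on a finite interval*. Arch. Rational Mech. Anal. 86, 317–351, (1984).

[6] J. W. S. Cassels, *Some metrical theorems in Diophantine approximation I*. Proc. Cambridge Philos. Soc. 46, 209–218, (1950).

[7] A. Davini, A. Fathi, R. Iturriaga and M. Zavidovique, *Convergence of the solutions of the discounted Hamilton–Jacobi equation*. Invent. Math. 206, 29–55, (2016).

[8] D. Fudenberg and E. Maskin, *On the dispensability of public randomization in discounted repeated games*. J. Econom. Theory 53, 428–438, (1991).

[9] V. Gaitsgory, *Suboptimization of singularly perturbed control systems*. SIAM J. Control Optim. 30, 1228–1249, (1992).

[10] G. Grammel, *Averaging of singularly perturbed systems*. Nonlinear Anal. 28, 1851–1865, (1997).

[11] A. Kumar and A. Vladimirsky, *An efficient method for multiobjective optimal control and optimal control subject to integral constraints*. arXiv:0901.3977.

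[12] R. Mañé, *Lagrangian flows: the dynamics of globally minimizing orbits*. Bol. Soc. Brasil. Mat. 28, 141–153, (1997).

[13] Y.-H. Shao, *Remarks on nonsmooth dynamic vector optimization problems*. Department of Mathematics, Saitama University.

[14] W. Stromquist and D. R. Woodall, *Sets on which several measures agree*. J. Math. Anal. Appl. 108, 241–248, (1985).

[15] H. V. Tran and Y. Yu, *Optimal convergence rate for periodic homogenization of convex Hamilton–Jacobi equations*. arXiv:2112.06896.
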